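# The Mistake Bound of Online Multi-modal Distance Metric Learning: Counterexamples and Short Proofs of Corrected Statements

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wu, Hoi, Zhao, Miao and Liu state a mistake bound for online multi-modal distance metric learning (OMDML), which combines $m$ learned metrics by Hedge weights. We show that each of the three inequalities in their theorem is false as printed, even on normalized data, so the theorem has no proof at full strength. We then give short, self-contained proofs of two corrected statements, both assuming that every triplet matrix has Frobenius norm at most one. (i) If the modalities are combined by a weighted vote instead of a weighted sum of scores, and their individual errors are counted on update rounds, all the printed bounds hold with the printed constants. (ii) For the unmodified algorithm, a bound holds whose leading coefficient is proportional to $m$, and this coefficient is optimal among dimension-free bounds. Both results follow from one inequality for the passive-aggressive step.

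**Index Terms**—distance metric learning, multi-modal retrieval, online learning, mistake bounds, weighted majority

## 1 Introduction

An image retrieval system usually describes each image by several types of features, or modalities, and it is rarely known in advance which is the most useful. The OMDML algorithm of Wu et al. [1] learns one Mahalanobis metric per modality from a stream of triplets, and combines these metrics using multiplicative weights. Theorem 1 of [1] asserts that the combination makes at most about twice as many ranking mistakes as the best modality. It also bounds that number by a regularized hinge loss.

This assertion meets three obstacles: (i) the weights respond only to the signs of the individual scores, while the prediction also depends on their sizes; (ii) a modality can keep making errors on rounds where the algorithm does not update; and (iii) the hinge-loss bound needs a normalization that the theorem does not state. Each obstacle yields a counterexample. **We therefore do not prove the theorem as printed: we disprove it and prove corrected versions.** The contributions are as follows.

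- For normalized data, we recover the printed constants after replacing each score by its sign and counting individual errors on update rounds (Theorem 1). The proof uses one telescoping sum and one estimate of the total weight.
- For normalized data, we bound the mistakes of the unmodified algorithm, with a leading coefficient proportional to $m$ (Theorem 2).
- We give explicit counterexamples to the printed inequalities. The first also shows that no dimension-free bound can improve the leading coefficient of Theorem 2.

Section 2 discusses earlier work, and Section 3 recalls the algorithm and the printed claim. Section 4 proves the corrected bounds, Section 5 presents the counterexamples, and Section 6 concludes.

## 2 Related Work

Two lines of research are relevant: the combination of online learners, and passive-aggressive learning.

### 2.1 Combining Online Learners

The weights of OMDML come from the Weighted Majority algorithm [2] and from Hedge [3]. Jin, Hoi and Yang [4] and Hoi et al. [5] used such weights to combine kernel classifiers, and [4] already treats binary and real-valued outputs as separate settings. Xia et al. [6] combined Hedge with passive-aggressive similarity learners. These are the closest predecessors of [1], and the idea of voting over learned predictors is not ours.

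Wu et al. describe their proof as a combination of the Hedge and passive-aggressive guarantees, following [5]. The details are in a supplement that we have not seen, so our objections concern the printed statement. In place of the Hedge regret theorem we use the more elementary total-weight argument of Littlestone and Warmuth [2].

### 2.2 Passive-Aggressive Learning

The metric update is the PA-I step of Crammer et al. [7], followed by a projection. Tracking the squared distance to a comparator is standard and is used in [7]. Shalev-Shwartz and Singer [8] observed that an aggressive step gains at least as much in a dual objective as a Perceptron step. Refined PA-I bounds appear in [9].

Our Lemma 1 is the comparison from [8], written directly in terms of distances. In this form it needs neither duality nor a case distinction on the step size, and it absorbs the projection in one line. Thus Theorem 1 is a short arrangement of classical ideas. We are not aware of an earlier statement of Theorem 2 or of the counterexamples.

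## 3 Online Multi-modal Distance Metric Learning

### 3.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. There are $m$ modalities and $T\ge1$ rounds. The parameters are $C>0$, $\beta\in(0,1)$ and $\gamma\ge0$, and we put $c=\min(C,1)$.

- If $(\mathbf p,\mathbf p^+,\mathbf p^-)$ is the triplet of round $t$ in modality $i$, its *triplet matrix* is
$$\mathbf V_t^{(i)}=(\mathbf p-\mathbf p^+)(\mathbf p-\mathbf p^+)^\top-(\mathbf p-\mathbf p^-)(\mathbf p-\mathbf p^-)^\top .$$
- The *score* of the current metric $\mathbf M_t^{(i)}$ is $f_t^{(i)}=\langle\mathbf M_t^{(i)},\mathbf V_t^{(i)}\rangle$, and its error indicator is $z_t^{(i)}=\mathbb I(f_t^{(i)}>0)$.
- The *hinge loss* of a matrix $\mathbf U$ is $\ell_t^{(i)}(\mathbf U)=\max(0,1+\langle\mathbf U,\mathbf V_t^{(i)}\rangle)$.
- The benchmark of [1] is $F=\min_iF_i$, where
$$F_i=\frac1c\min_{\mathbf U\succeq0}\Big\{\|\mathbf U-\mathbf I\|^2+2C\sum_{t=1}^T\ell_t^{(i)}(\mathbf U)\Big\}.$$

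The data are *normalized* if $\|\mathbf V_t^{(i)}\|\le1$ for all $i$ and $t$. This holds, for example, if $\|\mathbf p-\mathbf p^\pm\|_2^2\le1/\sqrt2$ in every triplet.

### 3.2 The Algorithm

Start with $\mathbf M_1^{(i)}=\mathbf I$ and $w_1^{(i)}=1$, and let $\theta_t^{(i)}=w_t^{(i)}/\sum_jw_t^{(j)}$. In round $t$, form a combined score by one of two rules:
$$\text{sum rule: } f_t=\sum_i\theta_t^{(i)}f_t^{(i)},\qquad\quad \text{vote rule: } f_t=\sum_i\theta_t^{(i)}\big(2z_t^{(i)}-1\big).$$
If $f_t+\gamma>0$, then $t$ is an *update round*, and for every $i$ we set
$$w_{t+1}^{(i)}=\beta^{z_t^{(i)}}w_t^{(i)},\qquad \mathbf M_{t+1}^{(i)}=\mathrm{PSD}\big(\mathbf M_t^{(i)}-\tau_t^{(i)}\mathbf V_t^{(i)}\big),\qquad \tau_t^{(i)}=\min\Big(C,\frac{\ell_t^{(i)}(\mathbf M_t^{(i)})}{\|\mathbf V_t^{(i)}\|^2}\Big).$$
Otherwise nothing changes. Here $\mathrm{PSD}$ replaces negative eigenvalues by zero, and $\tau_t^{(i)}=C$ if $\mathbf V_t^{(i)}=0$.

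With the sum rule this is exactly Algorithm 1 of [1]. The vote rule alters one line of it. A vote ranks the two candidates in a triplet, but it does not in general define a Mahalanobis distance.

### 3.3 The Printed Claim

Let $\mathcal A$ be the set of update rounds, and define
$$\mathcal M=\sum_{t=1}^T\mathbb I(f_t>0),\qquad Z_i=\sum_{t=1}^Tz_t^{(i)},\qquad N_i=\sum_{t\in\mathcal A}z_t^{(i)}\le Z_i .$$
Since $\gamma\ge0$, every mistake round is an update round.

Theorem 1 of [1] asserts, for the sum rule, that
$$\mathcal M\le\frac{2\ln(1/\beta)}{1-\beta}\min_iZ_i+\frac{2\ln m}{1-\beta},\tag{1}$$
$$\min_iZ_i\le F,\tag{2}$$
and that for $\beta=\sqrt T/(\sqrt T+\sqrt{\ln m})$,
$$\mathcal M\le2\Big(\Big(1+\sqrt{\tfrac{\ln m}{T}}\Big)F+\ln m+\sqrt{T\ln m}\Big).\tag{3}$$

## 4 Theoretical Analysis

Put $G=F/(2-c)$. Then $G\le F$, with equality when $C\ge1$.

**Theorem 1 (vote rule).** *On normalized data, the vote rule satisfies*
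$$\mathcal M\le\frac{2\ln(1/\beta)}{1-\beta}\min_iN_i+\frac{2\ln m}{1-\beta}\qquad\text{and}\qquad\min_iN_i\le G\le F.\tag{4}$$
*In particular, (1) holds, and (3) holds for $m\ge2$. If $\gamma>1$, then (2) holds as well.*

**Theorem 2 (unmodified algorithm).** *On normalized data with $m\ge2$, the sum rule satisfies*
$$\mathcal M\le m(G+1)+(m-1)\,\frac{\ln\big(2mT(1+CT)\big)}{\ln(1/\beta)}.\tag{5}$$

For fixed $m$ and $C$ and the value of $\beta$ in (3), the bound (5) is $mG+O(\sqrt T\ln T)$.

### 4.1 One Modality

**Lemma 1.** *On normalized data, under either rule, for every modality $i$ and every $S\subseteq\mathcal A$,*
$$\sum_{t\in S}\big(2-c+2f_t^{(i)}\big)\le F_i .$$
*In particular, $N_i\le F_i/(2-c)$.*

*Proof.* Drop the superscript on matrices, losses and step sizes, and fix $\mathbf U\succeq0$. Write a symmetric matrix as $\mathbf X=\mathbf X_+-\mathbf X_-$, where $\mathbf X_+=\mathrm{PSD}(\mathbf X)$. Since $\mathbf X_-\succeq0$ and $\langle\mathbf X_+,\mathbf X_-\rangle=0$,
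$$\|\mathbf X-\mathbf U\|^2=\|\mathbf X_+-\mathbf U\|^2+\|\mathbf X_-\|^2+2\langle\mathbf X_-,\mathbf U\rangle\ge\|\mathbf X_+-\mathbf U\|^2.\tag{6}$$

Let $g_t(s)=2s(1+f_t^{(i)})-s^2\|\mathbf V_t\|^2$. For $t\in\mathcal A$, applying (6) and expanding the square gives
$$\|\mathbf M_t-\mathbf U\|^2-\|\mathbf M_{t+1}-\mathbf U\|^2\ \ge\ g_t(\tau_t)-2\tau_t\big(1+\langle\mathbf U,\mathbf V_t\rangle\big)\ \ge\ g_t(\tau_t)-2C\ell_t(\mathbf U).$$
The metric is unchanged outside $\mathcal A$, so these inequalities telescope. Minimizing over $\mathbf U$ yields $\sum_{t\in\mathcal A}g_t(\tau_t)\le cF_i$.

By its definition, $\tau_t$ maximizes $g_t$ on $[0,C]$. Use
$$g_t(\tau_t)\ge g_t(c)\ge c\big(2-c+2f_t^{(i)}\big)\quad\text{on }S,\qquad g_t(\tau_t)\ge g_t(0)=0\quad\text{on }\mathcal A\setminus S.$$
This proves the first claim. For the second, take $S=\{t\in\mathcal A:f_t^{(i)}>0\}$. ∎

### 4.2 Proof of Theorem 1

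On a mistake round, the erring modalities hold more than half of the total weight. The update therefore multiplies the total by at most $1-\frac{1-\beta}2\le e^{-(1-\beta)/2}$. The total never increases, so for every $i$,
$$\beta^{N_i}=w_{T+1}^{(i)}\le\sum_jw_{T+1}^{(j)}\le m\,e^{-(1-\beta)\mathcal M/2}.$$
Taking logarithms gives the first part of (4), and Lemma 1 gives the second. Since $N_i\le Z_i$, (1) follows.

For (3), write $\beta=1/(1+x)$ with $x=\sqrt{(\ln m)/T}$. Then $\ln(1/\beta)\le x$ and $1/(1-\beta)=1+1/x$, and substitution in (4) gives (3). Finally, if $\gamma>1$, every round is an update round because $f_t\ge-1$. Hence $N_i=Z_i$, which gives (2). ∎

**Remark on scale.** Suppose only that $\|\mathbf V_t^{(i)}\|\le R$, with $R\ge1$. In Lemma 1, compare $\tau_t$ with $s=\min(C,R^{-2})\ge c/R^2$ instead of $c$. On an erring round $g_t(s)\ge s$, so $N_i\le R^2F_i$. Thus (4) holds with $\min_iN_i\le R^2F$ as its second part.

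### 4.3 Proof of Theorem 2

We first bound the scores. A triplet matrix $\mathbf V$ is negative semidefinite on the orthogonal complement of $\mathbf p-\mathbf p^+$. It therefore has at most one positive eigenvalue, and $\langle\mathbf I,\mathbf V\rangle\le\|\mathbf V\|\le1$. By (6) with $\mathbf U=\mathbf I$, each round increases $\|\mathbf M_t^{(j)}-\mathbf I\|$ by at most $C$. Hence $f_t^{(j)}\le B:=1+CT$ for all $j$ and $t$.

Choose $i$ with $F_i=F$, and put $\rho=1/(2T)$. By Lemma 1, $w_t^{(i)}\ge\beta^{N_i}\ge\beta^G$ throughout. We divide the mistake rounds into two classes.

*Rounds with $f_t^{(i)}>-\rho$.* If $S$ is the set of these rounds, Lemma 1 gives $(2-c)|S|\le F+2\rho|S|\le F+1$. Hence $|S|\le G+1$.

*Rounds with $f_t^{(i)}\le-\rho$.* Since $f_t>0$, we have $\sum_{j\ne i}w_t^{(j)}f_t^{(j)}>\rho\beta^G$. So some $j\ne i$ satisfies
$$f_t^{(j)}>0\quad\text{and}\quad w_t^{(j)}>\frac{\rho\beta^G}{mB}=\beta^{G+K},\qquad\text{where }K=\frac{\ln(mB/\rho)}{\ln(1/\beta)}.$$
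Charge the round to one such $j$. Every round charged to $j$ multiplies its weight by $\beta$, so at the start of the $n$-th such round its weight is at most $\beta^{n-1}$. This forces $n<G+K+1$.

Adding the two classes gives $\mathcal M\le G+1+(m-1)(G+K+1)$, which is (5). ∎

## 5 Counterexamples

We specify data through their triplet matrices. For $k\ne l$ and $a,b\in[0,1]$, the matrix $a\,\mathbf e_k\mathbf e_k^\top-b\,\mathbf e_l\mathbf e_l^\top$ comes from the triplet $(\mathbf 0,\sqrt a\,\mathbf e_k,\sqrt b\,\mathbf e_l)$. All features below lie in $[0,1]$, as in the experiments of [1].

### 5.1 The Sum Rule Loses a Factor of $m$

**Proposition 1.** *For all $m\ge2$, $L\ge1$, $C>0$ and $\delta\in(0,1]$, there is a normalized sequence of $T=mL$ triplets, in dimension $2L+1$, on which the sum rule has*
$$\mathcal M=mL,\qquad Z_i=N_i=L\ \text{ for all }i,\qquad F\le\Big(2-c+\frac{2C\delta}{c}\Big)L$$
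*for every $\beta\in(0,1)$ and $\gamma\ge0$.*

*Proof.* Use the basis $\mathbf e_0,\dots,\mathbf e_{2L}$ in each modality. Choose $a,b\ge0$ with $a^2+b^2=1$ and $a-b=\delta$. The matrices
$$\mathbf E_k=a\,\mathbf e_{2k-1}\mathbf e_{2k-1}^\top-b\,\mathbf e_{2k}\mathbf e_{2k}^\top,\qquad k=1,\dots,L,$$
are orthonormal and have trace $\delta$. Divide time into $m$ blocks of length $L$. In round $k$ of a block, present the following matrices.

| Block | Modality 1 | Modality $j$ | All others |
|---|---|---|---|
| $1$ | $\mathbf E_k$ | — | $0$ |
| $j\ge2$ | $-\mathbf e_0\mathbf e_0^\top$ | $\mathbf e_k\mathbf e_k^\top$ | $0$ |

All metrics stay diagonal, and an update changes only entries in the support of the current triplet matrix. The matrices $\mathbf E_k$ and $\mathbf e_k\mathbf e_k^\top$ are presented on coordinates that their modality has not used before, so their scores are $\delta$ and $1$. The matrix $-\mathbf e_0\mathbf e_0^\top$ has score $-1$ and zero loss, so it never changes the metric.

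By induction, every round is a mistake and hence an update round. In block 1 the only nonzero score is $\delta>0$. In round $k$ of block $j\ge2$, modality 1 has weight $\beta^L$ and modality $j$ has weight $\beta^{k-1}$. So $f_t$ is a positive multiple of $\beta^{k-1}-\beta^L>0$. Each modality errs exactly in its own block.

To bound $F$, use $\mathbf U=\mathbf I-c\sum_k\mathbf E_k$ in modality 1. It is positive semidefinite because $ca\le1$, and $\|\mathbf U-\mathbf I\|^2=c^2L$. Its loss is $1+\delta-c$ in each round of block 1 and zero afterwards. Since $C(1-c)=c(1-c)$,
$$F\le\frac{c^2+2C(1+\delta-c)}{c}\,L=\Big(2-c+\frac{2C\delta}c\Big)L.\qquad∎$$

We draw three consequences.

First, take $m=3$, $C=1$ and $\delta=1/5$, with $\beta$ as in (3). Then $\mathcal M=3L$. The right side of (1) is $2L+O(\sqrt L)$, and that of (3) is at most $2.8L+O(\sqrt L)$. **Both (1) and (3) fail for large $L$.**

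Second, in general $\mathcal M\ge mG/(1+2C\delta/c)$ and $\mathcal M=T$. As $\delta$ is arbitrary, no dimension-free bound $\mathcal M\le\lambda G+o(T)$ holds with $\lambda<m$, however $\beta$ and $\gamma$ are chosen. The leading coefficient in Theorem 2 is therefore optimal for every $m\ge2$ and $C>0$.

Third, the failure does not depend on ties. Replace each zero matrix by $-\varepsilon\,\mathbf e_0\mathbf e_0^\top$. This leaves the data of modality 1 unchanged and makes the affected scores negative and $O(\varepsilon)$. For small $\varepsilon>0$, the finitely many strict inequalities $f_t>0$ persist.

### 5.2 Errors on Skipped Rounds

Take $m=2$, $0\le\gamma\le3/8$ and $T$ even. In odd rounds present
$$\mathbf V^{(1)}=\mathrm{diag}(1/2,-1/4),\qquad\mathbf V^{(2)}=\mathrm{diag}(0,-1),$$
and in even rounds exchange the two matrices. These data are normalized.

At the initial state the sum rule gives $f_t=\frac12(\frac14-1)=-\frac38$, so no update ever occurs and $Z_1=Z_2=T/2$. However, $\mathbf U=\mathrm{diag}(0,4)$ has zero loss in both modalities, so $F\le10/c$. **Thus (2) fails for $T>20/c$.**

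With $\gamma=0$, the vote rule also never updates on this sequence. So $N_i$ cannot in general be replaced by $Z_i$ in the second part of (4).

### 5.3 Unnormalized Data

Take $m=T=1$, where the two rules make the same prediction. Let $\mathbf p=\mathbf 0$, and let $\mathbf p^+$ and $\mathbf p^-$ be the indicator vectors of disjoint sets of $s+1$ and $s$ coordinates. The initial score is $1$, so $\mathcal M=N_1=1$.

The matrix $\mathbf U=\mathbf I+2s^{-2}\mathbf p^-(\mathbf p^-)^\top$ has score $-1$ and satisfies $\|\mathbf U-\mathbf I\|^2=4/s^2$. Hence $F\le4/(cs^2)$, which tends to zero as $s$ grows. The bound $\min_iN_i\le F$ therefore needs an assumption on scale, and restricting the feature entries to $[0,1]$ is not enough.

## 6 Conclusions

The mistake bound printed in [1] is false for the algorithm it describes. On normalized data, its constants are valid for the weighted vote, with individual errors counted on update rounds, and the proof needs only Lemma 1 and the classical total-weight estimate. For the original weighted sum on normalized data, the optimal dimension-free coefficient of $F$ is $m/(2-\min(C,1))$. We have not determined the best additive term in Theorem 2. Our results do not cover the low-rank algorithm of [1] and do not bear on its experimental findings.
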